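# Signature Kernels of Sliding Windows in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from a long time series with the signature kernel often starts from the Gram matrix of its overlapping windows. Goursat solvers such as `PowerSig` [1] treat each pair of windows separately, at a cost of order $n^2w^2$ for a series of $n$ steps and windows of $w$ steps. We determine the exponent of this task for algorithms based on the kernel trick.

For any fixed truncation order, we compute the same matrix with $O(n^2)$ inner products and $n^2w^{\omega-2+o(1)}$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication. The factor $w^2$ thus drops to $w$ with schoolbook multiplication, and to $w^{1/4+o(1)}$ with the recently announced bound $\omega\le 9/4$. For increments of norm at most one, accuracy $\varepsilon$ for the untruncated kernel costs a further factor polylogarithmic in $n$, $1/\varepsilon$ and a bound on the norms of the window signatures.

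Conversely, for $n\ge2w\ge12$, every analytic straight-line program that reads only inner products of increments and agrees with the kernel to third order needs $\Omega(n^2w^{\omega-2})$ operations. This bound uses no hardness hypothesis.

We also give a barrier to improving the linear memory of a single evaluation at high precision. A polynomial-time algorithm computing $b$ bits of the kernel of two planar series of $\ell$ points in space $\ell^{1-\delta}\operatorname{poly}(b)$ would decide directed reachability in polynomial time and in space strongly sublinear in the size of the graph.

## 1 Introduction

The signature kernel [2, 3] compares two time series through all of their iterated integrals. It can be evaluated from the inner products of their increments alone, by solving a Goursat problem on a grid of tiles. This kernel trick makes it usable in high dimension, and after lifting the data to the feature space of a static kernel. Tamayo-Rios, Schell and Alaifari [1] and Cass, Piatti and Pei [4] solve the Goursat problem accurately by passing truncated power series from tile to tile. The solver `PowerSig` of [1] evaluates one kernel in quadratic time and linear memory.

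A learning task, however, needs a whole Gram matrix. In forecasting and monitoring, and in the regression experiments of [1], its entries compare windows cut from a longer series. A series of $n$ steps has about $n$ sliding windows of $w\ll n$ steps, so separate evaluations cost about $n^2w^2$ operations. Each tile is then visited about $w^2$ times. The boundary data differ at every visit, because moving the start of a window changes the solution everywhere. Two questions arise. How much of this work can be shared? And is linear memory needed for a single evaluation?

We place all the Goursat problems in one linear circuit, in which every window kernel is an entry of a single Green's function. We then compute the required entries by refining a rectangle of window starts and a rectangle of window ends at the same time.

Our main contributions are:

1. **All windows in matrix multiplication time.** If $m\times m$ matrices are multiplied in $O(m^\gamma)$ operations with $2<\gamma\le3$, the order-$P$ kernels of all pairs of sliding windows cost $O(n^2w^{\gamma-2}P^\gamma)$ operations (Theorem 2.6). The same holds for expanding windows and for windows of fixed duration on irregular samples, if each has at most $w$ steps.
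2. **Control of truncation and rounding.** For increments of norm at most one, the required order and precision are polylogarithmic in $w$, $1/\varepsilon$ and a bound on the norms of the window signatures (Theorem 2.9).
3. **A matching unconditional lower bound.** For $n\ge2w\ge12$, kernel-trick programs that are correct to third order need $\Omega(n^2w^{\omega-2})$ operations (Theorem 3.2). In this model, a cost of $w^{o(1)}$ per entry is possible if and only if $\omega=2$.
4. **A barrier for memory.** A polynomial-time solver with memory strongly sublinear in the length and polynomial in the number of output bits, even for planar series, would improve the long-standing space bound for reachability in sparse directed graphs (Theorem 3.5).

Section 1.1 reviews related work, Section 2 develops the algorithm, and Section 3 gives the lower bounds. Proofs are in Appendix A and limitations in Appendix B.

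### 1.1 Related Work

Király and Oberhauser [2] introduced the kernel and its dynamic programs, including higher-order versions built from truncated exponentials. Salvi et al. [3] derived the Goursat equation. The schemes of [1, 4] and the log-PDE method [5] improve the evaluation for one pair of paths. One sweep also yields the kernels of all pairs of prefixes, but not those of windows with different starting points.

With explicit features, overlap between windows can be exploited through Chen's identity, as in Drobac et al. [7]. Shmelev and Salvi [8] accelerate truncated signatures by matrix multiplication. These methods store tensors whose size is exponential in the truncation level. Random features [6] avoid this at the price of a sampling error. We know of no earlier dimension-free method that reproduces the tile solver on all pairs of sliding windows with a polynomial saving in $w$.

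For Euclidean distances, overlap gives constant time per pair [9]. For longest common subsequences, Krusche and Tiskin [10] compare all pairs of windows in time $O(n^2w)$, and Tiskin [11] goes further using the Monge structure of alignment scores. Theorem 3.2 shows that near-quadratic total time for the signature kernel, by kernel-trick programs, would imply $\omega=2$.

Several of our tools are classical. Merging boundary-to-boundary matrices goes back to nested dissection [12] and parallel string editing [13]. An upward pass followed by a downward pass appears in selected inversion [14], which targets entries of an inverse near its diagonal. Our entries connect distant points, which is why we refine two rectangles together. The lower bound combines a new embedding of matrix products into windows with Strassen's truncation argument [17] and Schönhage's asymptotic sum inequality [16]. Our theorems do not depend on the value of $\omega$. Recent bounds are $\omega<2.371177$ [18] and, in a preprint, $\omega\le9/4$ [19].

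For directed reachability on $N$ vertices in polynomial time, the best space bound we know, even for sparse graphs, is $N/2^{\Theta(\sqrt{\log N})}$, due to Barnes, Buss, Ruzzo and Schieber [20]. It is optimal in a restricted model [21]; see [22] for a recent account. Similar subpolynomial savings are known for edit distance [23]. Our reduction uses the division into long and short paths from [20], and nested commutators in the spirit of Barrington [24].

## 2 Window Gram Matrices via Shared Tile Propagators

We first define the problem (Section 2.1) and express it through one circuit (Section 2.2). We then give the algorithm (Section 2.3) and bound its errors (Section 2.4).

### 2.1 The Signature Kernel on Windows

Let $x=(x_0,\dots,x_n)$ and $y=(y_0,\dots,y_n)$ be time series in a real Hilbert space. Put

$$u_k=x_k-x_{k-1},\qquad v_l=y_l-y_{l-1},\qquad \rho_{kl}=\langle u_k,v_l\rangle ,$$

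and set increments with indices outside $\{1,\dots,n\}$ to zero. The Gram matrix of one series is the case $y=x$.

For tensor series $X=(X^{(m)})_{m\ge0}$, we write the tensor product as juxtaposition and set

$$\langle X,Y\rangle=\sum_m\langle X^{(m)},Y^{(m)}\rangle,\qquad \|X\|=\sum_m\|X^{(m)}\|,$$

with the Hilbert–Schmidt norm at each level. Both $\|XY\|$ and $|\langle X,Y\rangle|$ are at most $\|X\|\|Y\|$.

A *window* is a set of steps $I=(i,i']=\{i+1,\dots,i'\}$, possibly empty. Fix an order $P\ge1$ and let $E(u)=\sum_{p=0}^Pu^p/p!$.

**Definition 2.1 (Window kernels).** Set

$$S_I(x)=\exp(u_{i+1})\cdots\exp(u_{i'}),\qquad Z_I(x)=E(u_{i+1})\cdots E(u_{i'}).$$

The *signature kernel* of two windows and its *order-$P$ approximation* are

$$K(I,J)=\langle S_I(x),S_J(y)\rangle,\qquad K_P(I,J)=\langle Z_I(x),Z_J(y)\rangle .$$

Here $S_I(x)$ is the signature of the piecewise linear interpolant over $I$. Expanding the exponentials gives

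$$K(I,J)=\sum_{m\ge0}\ \sum_{\substack{k_1\le\dots\le k_m\text{ in }I\\ l_1\le\dots\le l_m\text{ in }J}}\frac{\rho_{k_1l_1}\cdots\rho_{k_ml_m}}{\mathbf k!\ \mathbf l!},\tag{1}$$

where $\mathbf k!$ is the product of the factorials of the multiplicities in $(k_1,\dots,k_m)$. The kernel $K_P$ keeps the terms in which all multiplicities are at most $P$.

A family of windows in $\{1,\dots,n\}$ is *monotone* if it can be listed so that both endpoints are nondecreasing. The main example is the family of *sliding windows* $(i,i+w]$, $0\le i\le n-w$.

### 2.2 One Tile Circuit for All Windows

Tile $(k,l)\in\mathbb Z^2$ is the square $[k-1,k]\times[l-1,l]$. Each edge of the grid carries $P+1$ *wires*. A tile receives $(\sigma,\alpha_1,\dots,\alpha_P)$ from below and $(\beta_0,\dots,\beta_P)$ from the left. With $\alpha_0:=\beta_0$, it forms

$$c_{pq}=\rho_{kl}^{\min(p,q)}\,\frac{|p-q|!}{p!\,q!}\cdot\begin{cases}\alpha_{p-q},&p\ge q,\\ \beta_{q-p},&p\le q,\end{cases}\qquad 0\le p,q\le P.\tag{2}$$

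It sends $(\sigma',\alpha'_1,\dots,\alpha'_P)$ upwards and $(\beta'_0,\dots,\beta'_P)$ to the right, where

$$\sigma'=\sigma,\qquad \alpha'_p=\sum_{q=0}^Pc_{pq},\qquad \beta'_q=\sum_{p=0}^Pc_{pq}+\sigma\,\mathbf 1_{q=0}.\tag{3}$$

For $\sigma=0$, this is the order-$P$ recursion of `PowerSig` [1, Propositions 2.8 and A.3], rescaled to unit tiles. The extra wire $\sigma$ lets a single input impose the boundary value one along a whole vertical ray.

**Lemma 2.2.** Fix a vertex $(i,j)$ and tensor series $X,Y$ of finite norm. Put $X_k=XZ_{(i,k]}(x)$ and $Y_l=YZ_{(j,l]}(y)$. Assign to each tile $(k,l)$ with $k>i$ and $l>j$ the inputs

$$\sigma=0,\qquad \alpha_p=\frac{\langle X_{k-1}u_k^p,\,Y_{l-1}\rangle}{p!},\qquad \beta_q=\frac{\langle X_{k-1},\,Y_{l-1}v_l^q\rangle}{q!}.$$

This assignment satisfies (2)–(3).

We call it the *field of $(X,Y)$ at $(i,j)$*. Like any solution of (2)–(3) on a quadrant, it is determined by its values on the two bounding rays.

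Each tile acts linearly, so the circuit is a weighted acyclic graph on the wires. Let $G(f,e)$ be the sum of the weights of all paths from wire $e$ to wire $f$, with $G(e,e)=1$. Equivalently, $G(f,e)$ is the response on $f$ to a unit input on $e$. For sets of wires $W,W'$, we write $G(W',W)$ for the corresponding matrix.

**Proposition 2.3.** Let $I=(i,i']$ and $J=(j,j']$. Let $e$ be the $\sigma$-input of the *source tile* $(i,j+1)$, and let $f$ be the $\beta_0$-output of the *sink tile* $(i',j'+1)$. Then $K_P(I,J)=G(f,e)$.

### 2.3 Computing the Gram Matrix

Fix $\gamma\in(\omega,3]$. Then $m\times m$ matrices can be multiplied by a recursive bilinear algorithm with rational constants, using $O(m^\gamma)$ operations, $O(m^2)$ memory and circuit depth $O(\log 2m)$ [15, Chapter 15]. The exponent $\omega\ge2$ is the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$. Implied constants may depend on $\gamma$.

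For a rectangle $Q$ of tiles, let $\operatorname{in}Q$ be the wires on its lower and left sides, and $\operatorname{out}Q$ those on its upper and right sides. Its *propagator* is $G(\operatorname{out}Q,\operatorname{in}Q)$. For two disjoint rectangles, define their *coupling*

$$M(Q,Q')=G(\operatorname{in}Q',\operatorname{out}Q).$$

The size of this matrix depends on the sides of $Q$ and $Q'$, and not on the distance between them. Once it is known, the region between them need not be visited again.

**Lemma 2.4.** Let $Q,Q'$ be rectangles with no tile in common, and let $R\subseteq Q$ and $R'\subseteq Q'$ be rectangles. Then

$$M(R,R')=G(\operatorname{in}R',\operatorname{in}Q')\;M(Q,Q')\;G(\operatorname{out}Q,\operatorname{out}R).\tag{4}$$

The outer factors in (4) are local to $Q'$ and $Q$, and the next lemma computes them.

**Lemma 2.5.** Let $Q$ be a rectangle with sides at most $r$, containing rectangles $R_1,R_2$. All entries of $G$ between boundary wires of $Q$, $R_1$ and $R_2$ can be computed from the values of $\rho$ on $Q$, using $O((rP)^\gamma)$ operations and $O((rP)^2)$ memory.

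**The algorithm.** We are given two monotone families of windows with at most $w$ steps. First enlarge each family so that consecutive windows differ by moving one endpoint one step, still with at most $w$ steps per window. Let $r_0$ be the least power of two with $r_0\ge w$.

A *node of size $r$* is a pair of runs of at most $r$ consecutive windows, one run from each family. Its source tiles form a rectangle $Q$ and its sink tiles a rectangle $Q'$, both with sides at most $r$. The node is *separated* if $Q$ and $Q'$ have no tile in common. Its *children* are the at most four nodes of size $r/2$ obtained by halving both runs.

1. Cut both families into runs of $r_0$ windows, the last possibly shorter. Each pair of runs is a *root*. Traverse its descendants depth first.
2. At a separated node that has no separated parent, compute the coupling by Lemma 2.5, applied to the bounding rectangle of $Q\cup Q'$.
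3. At a child of a separated node, compute the coupling from that of the parent by (4).
4. At a node of size one, $Q$ and $Q'$ are single tiles. With $e,f$ as in Proposition 2.3, output $G(f,\operatorname{in}Q')\,M(Q,Q')\,G(\operatorname{out}Q,e)$. If $Q=Q'$, read $G(f,e)$ from the tile itself.

**Theorem 2.6.** Let $1\le w\le n$ and $P\ge1$. Let $\mathcal I,\mathcal J$ be monotone families of windows with at most $w$ steps. The algorithm computes $K_P(I,J)$ exactly for all $I\in\mathcal I$ and $J\in\mathcal J$, using

$$O\!\left(n^2\,w^{\gamma-2}\,P^\gamma\right)$$

additions and multiplications and $O(n^2)$ evaluations of $\rho$. It stores $O(w^2P^2)$ numbers besides the input, the output and the lists of windows. As an arithmetic circuit, it has depth $O(\log^2(2wP))$.

Separate sweeps over the sliding windows take order $n^2w^2P^2$ operations when $n\ge2w$. For fixed $P$, the new bound is $O(n^\gamma)$ for every window length. Given the inner products, forming the Gram matrix therefore costs no more than the standard bound for solving the linear system of kernel ridge regression. By the Baur–Strassen theorem [25], the gradient in $\rho$ of any weighted sum of the entries has the same operation count up to a constant.

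**Remark 2.7.** The algorithm uses only that the tiles act linearly. Consider the global alignment kernel [26], with recursion $F_{kl}=\kappa_{kl}(F_{k-1,l}+F_{k,l-1}+F_{k-1,l-1})$. It is a circuit in which tile $(k,l)$ sends $F_{kl}$ upwards and $(F_{kl},F_{k,l-1})$ to the right. Its value on two windows is the response at their last tile to a unit input from the left at their first tile. So its values on all pairs of sliding windows also cost $O(n^2w^{\gamma-2})$ arithmetic operations.

### 2.4 Accuracy and Working Precision

In this subsection, assume $\|u_k\|,\|v_l\|\le1$ for all $k,l$. Let $\Lambda\ge1$ be a known bound on $\|S_I(x)\|$ and $\|S_J(y)\|$ over all windows with at most $w$ steps.

One can always take $\log\Lambda$ to be the largest total variation of such a window. For rough data, Lyons' estimate [27, Theorem 2.2.1] allows $\log\Lambda=C_p(1+V^p)$, where $V$ bounds the homogeneous $p$-variation norms of the rough path lifts of the windows. This choice has no explicit dependence on the sampling rate.

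**Lemma 2.8.** Let $0<\varepsilon\le1/2$ and $(P+1)!\ge24w\Lambda^3/\varepsilon$. Then:

(a) $|K(I,J)-K_P(I,J)|\le\varepsilon/2$ for all windows with at most $w$ steps.

(b) $|G(f,e)|\le3(2\Lambda)^8$ whenever $e,f$ lie in a common rectangle with sides at most $4w$.

The algorithm inverts no matrix, and by (b) all the propagators and couplings it computes are bounded. This controls rounding errors.

**Theorem 2.9.** Under the assumptions of this subsection and of Theorem 2.6, and for $0<\varepsilon\le1/2$, all untruncated kernels $K(I,J)$ can be computed to absolute error $\varepsilon$ with

$$n^2\,w^{\gamma-2}\,\log^{O(1)}(n\Lambda/\varepsilon)$$

bit operations. It suffices to take $P=O(\log(w\Lambda/\varepsilon))$ and to supply and store numbers with $O(\log(2w)\log(w\Lambda/\varepsilon))$ bits.

## 3 Lower Bounds

### 3.1 Time for the Gram Matrix

We consider algorithms that, like the tile solvers, see the data only through $\rho$.

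**Definition 3.1.** A *kernel-trick program* is a straight-line program with inputs $\rho_{kl}$, $1\le k,l\le n$, and one output $F(I,J)$ for each pair of sliding windows. Each gate is one of the following:

- an affine combination of earlier values;
- a product of two earlier values;
- $\varphi(g)$, where $g$ is an earlier value and $\varphi$ is analytic near the value of $g$ at $\rho=0$.

The *cost* is the number of gates that are not affine. The program is *consistent* if each $F(I,J)$ has the same Taylor coefficient as (1) at every monomial $\rho_{k_1l_1}\rho_{k_2l_2}\rho_{k_3l_3}$ with three distinct first indices and three distinct second indices.

Such programs may use exponentials, Bessel functions, and division by quantities that do not vanish at $\rho=0$. Consistency is weaker than agreement with $K$ to third order. It holds for $K$, for every $K_P$, and for their truncations at any signature level of at least three.

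**Theorem 3.2.** Let $w\ge6$ and $n\ge2w$. Every consistent kernel-trick program has cost at least

$$\frac1{12}\left\lfloor\frac n{2w}\right\rfloor^2\left\lfloor\frac w3\right\rfloor^{\omega}=\Omega\!\left(n^2w^{\omega-2}\right).$$

Consequently, for each fixed $P$, the least cost of computing $K_P$ on all pairs of sliding windows is $n^2w^{\omega-2+o(1)}$ as $w\to\infty$, uniformly in $n\ge2w$.

The proof hides $\lfloor n/2w\rfloor^2$ independent matrix products in the third signature level. The left endpoint of the $x$-window selects a row, and the right endpoint of the $y$-window selects a column. The matrix for $x$ and $y$ is a block of the Gram matrix of their concatenation, so the bound also applies to a single series of $2n$ steps.

The same embedding applies to approximate algorithms in any model of computation.

**Proposition 3.3.** Let $w\ge6$ and $n=2w$. The product of two $0$–$1$ matrices of order $\lfloor w/3\rfloor$ can be recovered, with $w^2\log^{O(1)}w$ further bit operations, from eight matrices of sliding-window kernels known to entrywise error $cw^{-24}$. Here $c>0$ is an absolute constant. The series involved lie in $\mathbb R^{2w}$, have total variation at most one, and have coordinates of $O(\log w)$ bits.

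### 3.2 Memory for a Single Kernel

Consider the following *evaluation problem*. The read-only input is an integer $b$ and two time series with at most $\ell$ points each, total variation at most one, and coordinates in $2^{-b}\mathbb Z\cap[-1,1]$. The output is their signature kernel to within $2^{-b}$.

One sweep of the tiles solves this in polynomial time and space $\ell\,(b+\log\ell)^{O(1)}$. This follows from Lemma 2.8 with $\Lambda=3$, since each rounding error reaches the output multiplied by an entry of $G$.

To show that the exponent of $\ell$ is hard to improve, we encode graphs in planar paths. Say that a polygonal path has *leading term $L$ of degree $\kappa\ge1$* if $L$ is homogeneous of degree $\kappa$ and the signature of the path is $1+L$ plus terms of higher degree. We allow $L=0$.

**Lemma 3.4.** For every $\nu\ge2$ there are $\nu$ lattice paths in $\mathbb R^2$, each of $O(\log^2\nu)$ unit steps, whose leading terms have a common degree $O(\log\nu)$, have integer coefficients, and are nonzero and pairwise orthogonal. Each path can be generated in time and space polynomial in $\log\nu$.

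**Theorem 3.5.** Let $0<\delta<1$. Suppose that a deterministic algorithm solves the evaluation problem in $\mathbb R^2$ in time polynomial in $\ell$ and $b$, using space $\ell^{1-\delta}(b+\log\ell)^{O(1)}$. Then, for some $\delta'>0$, reachability in directed graphs with $m$ vertices and edges in total can be decided in polynomial time and space $O(m^{1-\delta'})$.

If the algorithm achieves the same bounds in every dimension $d\le\ell$, then space $O(N^{1-\delta'})$ suffices for all directed graphs with $N$ vertices.

## 4 Conclusion

For kernel-trick programs of fixed order, the signature Gram matrix of sliding windows costs $n^2w^{\omega-2+o(1)}$ operations when $n\ge2w$. The upper bound comes from sharing one Green's function among all windows, and the lower bound already arises at the third signature level. For a single kernel at high precision, a polynomial saving over linear memory in polynomial time would give a corresponding saving for directed reachability.

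It remains open to find the optimal cost for families of windows that are not monotone, and for series of fixed dimension at high precision.

## A Mathematical Proofs

### A.1 Proofs of Lemma 2.2 and Proposition 2.3

For tensor series $U,V$ and vectors $u,v$ we have $\langle Uu,Vv\rangle=\langle u,v\rangle\langle U,V\rangle$. Applying this $\min(p,q)$ times shows that, for the inputs of Lemma 2.2, formula (2) reads

$$c_{pq}=\frac{\langle X_{k-1}u_k^p,\;Y_{l-1}v_l^q\rangle}{p!\,q!}.$$

Summing over $q$ gives $\langle X_{k-1}u_k^p,Y_l\rangle/p!$, the assigned input $\alpha_p$ of tile $(k,l+1)$. Summing over $p$ gives $\langle X_k,Y_{l-1}v_l^q\rangle/q!$, the assigned input $\beta_q$ of tile $(k+1,l)$. This proves the lemma.

Now place a unit on the wire $e$ of Proposition 2.3. Every tile $(i,l)$ with $l>j$ receives $\sigma=1$ and no other input. It passes $\sigma=1$ upwards and $(1,0,\dots,0)$ to the right. The lower inputs of the tiles $(k,j+1)$ with $k>i$ vanish.

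These are the values of the field of $(1,1)$ at $(i,j)$ on its two rays, because $\langle1,Y_{l-1}v_l^q\rangle=\mathbf 1_{q=0}$ and $\langle X_{k-1}u_k^p,1\rangle=0$ for $p\ge1$. The response therefore equals this field on the quadrant. The wire $f$ is the input $\beta_0$ of tile $(i'+1,j'+1)$, so it carries $\langle Z_I(x),Z_J(y)\rangle$. ∎

### A.2 Proof of Lemma 2.4

Take a path from $e\in\operatorname{out}R$ to $f\in\operatorname{in}R'$. List the tile that $e$ leaves, the tiles that the path crosses, and the tile that $f$ enters. This list starts in $Q$, ends in $Q'$, and is nondecreasing in both coordinates. Its tiles in $Q$ therefore form an initial segment, and its tiles in $Q'$ form a final segment. The two segments are disjoint.

Hence the path contains exactly one wire of $\operatorname{out}Q$ and exactly one wire of $\operatorname{in}Q'$, in that order. The two wires may coincide. Cutting at them is a weight-preserving bijection onto the triples of paths counted by the right side of (4). ∎

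### A.3 Proof of Lemma 2.5

*Gluing.* Suppose $Q$ is cut by at most four horizontal and four vertical lines into pieces whose propagators are known. Let $W$ be the set of boundary wires of the pieces, so that $|W|=O(rP)$. Define a $W\times W$ matrix $U$ by $U(f,e)=G(f,e)$ if $e$ enters and $f$ leaves the same piece, and $U(f,e)=0$ otherwise.

By monotonicity, a path between wires of $W$ stays in $Q$ and splits uniquely into crossings of at most nine pieces. Thus

$$G(W,W)=\mathrm{Id}+U+\dots+U^9,\tag{5}$$

which costs $O((rP)^\gamma)$ operations.

*Propagators.* We may assume that $r$ is a power of two. The propagator of a single tile costs $O(P^2)$ operations by (2)–(3). For a larger rectangle, halve the sides, recurse, and apply (5). The cost satisfies

$$t(r)\le4t(r/2)+O((rP)^\gamma),$$

so $t(r)=O((rP)^\gamma)$ because $\gamma>2$. The memory satisfies $s(r)\le s(r/2)+O((rP)^2)$, so $s(r)=O((rP)^2)$.

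Finally, cut $Q$ along the lines containing the sides of $R_1$ and $R_2$. Compute the propagators of the at most 25 pieces and apply (5) once more. ∎

### A.4 Proof of Theorem 2.6

*Enlarging the families.* Let $(i,i']$ be the current window and $(h,h']$ the next, different window of the family. If $i'<h'$ and $i'-i<w$, increase $i'$ by one. Otherwise increase $i$ by one.

The second move is legal. If $i'=h'$, then $i<h\le i'$. If $i'<h'$ and $i'-i=w$, then $i<i'$ and $h\ge h'-w>i$. Repeating these moves reaches $(h,h']$ through windows with at most $w$ steps. The sum of the endpoints increases at each move, so an enlarged family has at most $2n+1$ members. There are thus $O((n/w)^2)$ roots.

*Correctness.* The rectangles of a child lie inside those of its parent. So a child of a separated node is separated, and Lemma 2.4 applies in step 3. In step 4 with $Q\ne Q'$, every path from $e$ to $f$ starts by crossing $Q$ and ends by crossing $Q'$. The output is therefore $G(f,e)$, which is $K_P(I,J)$ by Proposition 2.3.

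*Cost.* We claim that a node of size $r$ costs $O((rP)^\gamma)$. There are three cases.

- At a root, $Q\cup Q'$ lies in a rectangle with sides at most $r_0+w\le2r_0$. Lemma 2.5 applies.
- If the parent is not separated, its two rectangles overlap and have sides at most $2r$. Then $Q\cup Q'$ lies in a rectangle with sides at most $4r$. Lemma 2.5 applies again.
- If the parent is separated, Lemma 2.5 supplies the outer factors of (4). Two products of matrices of order $O(rP)$ remain.

Each root has at most $(r_0/r)^2$ descendants of size $r$. Summing over powers of two, its cost is

$$\sum_{r\le r_0}(r_0/r)^2\,O((rP)^\gamma)=O((wP)^\gamma).$$

Multiplying by the number of roots gives the operation count.

Each root reads and stores $O(w^2)$ values of $\rho$, for $O(n^2)$ evaluations in total. The traversal keeps one coupling of each size, so its memory is $\sum_rO((rP)^2)=O(w^2P^2)$.

For the depth, note that no application of Lemma 2.5 depends on a coupling. Every output is therefore reached through $O(\log2w)$ nested applications of (5), followed by $O(\log2w)$ applications of (4) and the product in step 4. Each of these has depth $O(\log(2wP))$. ∎

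### A.5 Proof of Lemma 2.8

(a) Put $\theta=2/(P+1)!$. Then $\|\exp(u)-E(u)\|\le\theta$ whenever $\|u\|\le1$. In $Z_I(x)$, write each factor as $\exp(u_k)$ minus its remainder, and expand.

A term with $j$ remainders is a product of these remainders and of $j+1$ signatures of subwindows of $I$. Its norm is at most $\Lambda^{j+1}\theta^j$. Since $w\Lambda\theta\le1$,

$$\|Z_I(x)-S_I(x)\|\le\Lambda\big((1+\Lambda\theta)^w-1\big)\le2w\Lambda^2\theta\le\frac{\varepsilon}{6\Lambda}.$$

In particular $\|Z_I(x)\|\le2\Lambda$. The same bounds hold for $y$, so $|K-K_P|\le(\Lambda+2\Lambda)\,\varepsilon/(6\Lambda)=\varepsilon/2$.

(b) For $0\le p\le P$, define

$$E_p(u)=\sum_{m=0}^{P-p}\frac{p!}{(p+m)!}\,u^m .$$

If $\|u\|\le1$, both $E_p(u)$ and $E_p(u)-1$ have norm at most 3. We compute the response to a unit on each input of a tile $(k,l)$.

*Input $\sigma$.* By Section A.1, the response is $\sigma=1$ up column $k$, together with the field of $(1,1)$ at $(k,l-1)$.

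*Input $\alpha_p$, $p\ge1$.* All left inputs in column $k$ vanish. For $l'\ge l$, put $Y=Z_{(l-1,l'-1]}(y)$. We claim that the only nonzero inputs of tile $(k,l')$ are among

$$\alpha_{p+m}=\frac{p!}{(p+m)!}\langle u_k^m,Y\rangle,\qquad 0\le m\le P-p.$$

This holds for $l'=l$. If it holds for $l'$, then (2) gives $c_{p'q}=0$ for $p'<p$, and

$$c_{p+m,q}=\frac{p!}{(p+m)!\,q!}\langle u_k^m,Yv_{l'}^q\rangle,$$

where both sides vanish for $q>m$. Summing over $q$ proves the claim for $l'+1$. Summing over $m$ gives $\beta'_q=\langle E_p(u_k),Yv_{l'}^q\rangle/q!$. To the right of column $k$, the response is therefore the field of $(E_p(u_k),1)$ at $(k,l-1)$.

*Input $\beta_q$, $q\ge0$.* All lower inputs in row $l$ vanish. For $k'\ge k$, put $X=Z_{(k-1,k'-1]}(x)$. The same induction along the row shows that tile $(k',l)$ has inputs and upper outputs

$$\beta_{q+m}=\frac{q!}{(q+m)!}\langle X,v_l^m\rangle,\qquad \alpha'_p=\frac{\langle Xu_{k'}^p,\;E_q(v_l)-1\rangle}{p!}\quad(p\ge1).$$

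Subtracting 1 does not change the second expression, because $p\ge1$. Above row $l$, the response is the field of $(1,E_q(v_l)-1)$ at $(k-1,l)$. Indeed, $E_q(v_l)-1$ has no constant term, so this field vanishes on its vertical ray, as the response does.

Within a rectangle with sides at most $4w$, each product $Z$ above has at most $4w$ factors, and hence norm at most $(2\Lambda)^4$. Every response is thus bounded by $3(2\Lambda)^8$. ∎

### A.6 Proof of Theorem 2.9

Take the least $P\ge1$ allowed by Lemma 2.8, and put $\Gamma=3(2\Lambda)^8$. Work with $b$ fractional bits. Since $|\rho_{kl}|\le1$, the tile matrices are obtained with entrywise error $O(P2^{-b})$.

Call an application of (4), of (5), or of the product in step 4 a *stage*. Evaluate each stage exactly on its rounded inputs, and then round its result.

A stage is a polynomial of degree at most nine in matrices of order $O(wP)$. The exact entries of these matrices are zeros or values of $G$ within the bounding rectangle of a root. That rectangle has sides at most $2r_0\le4w$, so the entries are bounded by $\Gamma$. A stage therefore turns an entrywise input error $\eta\le1$ into an error of at most $(CwP\Gamma)^9\eta+2^{-b}$, for an absolute constant $C$.

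By Section A.4, stages are nested to depth $O(\log2w)$. The final error is at most

$$(CwP\Gamma)^{O(\log2w)}\,2^{-b},$$

which is below $\varepsilon/2$ for some $b=O(\log(2w)\log(w\Lambda/\varepsilon))$. Lemma 2.8(a) accounts for the other $\varepsilon/2$.

The matrix multiplication algorithm has fixed rational constants and logarithmic recursion depth. After clearing denominators, the exact evaluation of a stage uses integers of $O(b)$ bits. Theorem 2.6 now gives the bound on bit operations. ∎

### A.7 Proof of Theorem 3.2

*Embedding matrix products.* Put $m=\lfloor w/3\rfloor\ge2$. Take $\lfloor n/2w\rfloor$ consecutive blocks of $2w$ indices for each series. This gives $N=\lfloor n/2w\rfloor^2$ disjoint squares of tiles.

Give each square its own $m\times m$ matrices $A,B$ of indeterminates. We also use one constant matrix $T$. Let $D(r,s)=1$ if $1\le r=s\le m$, and $D(r,s)=0$ otherwise. Define

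$$T_{sr}=D(r,s)-D(r+1,s)-D(r,s-1)+D(r+1,s-1),\qquad 1\le r,s\le m.$$

Telescoping gives

$$\sum_{r'\ge r,\ s'\le s}T_{s'r'}=\mathbf 1_{r=s}.\tag{6}$$

Let $\xi,\eta,\zeta$ be formal parameters. In coordinates local to each square, assign the following values of $\rho$, and set all others to zero.

| Tile | Value of $\rho$ |
|---|---|
| $(i,\ w-2m+2r-1)$ | $\xi A_{ir}$ |
| $(m+2s-1,\ w-2m+2r)$ | $\eta T_{sr}$ |
| $(m+2s,\ w+j)$ | $\zeta B_{sj}$ |

Here $1\le i,j,r,s\le m$. Tiles of different types share neither a first nor a second index. Consistency therefore determines the coefficient of $\xi\eta\zeta$ in every output. By (1), three such tiles contribute with weight one if they lie in $I\times J$ and form a chain increasing in both indices. Otherwise they do not contribute.

Consider the windows $I_i=\{i,\dots,i+w-1\}$ and $J_j=\{j+1,\dots,j+w\}$, for $1\le i,j\le m$. Since $3m\le w$, the set $I_i\times J_j$ lies in the square. It contains all of its $T$-tiles, the tiles of $A_{i'r}$ with $i'\ge i$, and the tiles of $B_{sj'}$ with $j'\le j$.

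In a chain, the $A$-tile must come first because of its first index. The $B$-tile must come last because of its second index. The tiles of $A_{i'r}$, $T_{s'r'}$ and $B_{sj'}$ form a chain exactly when $r\le r'$ and $s'\le s$. By (6),

$$[\xi\eta\zeta]\,F(I_i,J_j)=\sum_{i'\ge i}\ \sum_{j'\le j}(AB)_{i'j'}.\tag{7}$$

Each entry of $AB$ is a signed sum of at most four of these coefficients.

*Counting multiplications.* Run a program of cost $C$ on this input, modulo $\xi^2,\eta^2,\zeta^2$. By induction, each value $g$ has the following form:

- its coefficients $g_1,g_\eta$ are real constants;
- $g_\xi,g_{\xi\eta}$ are linear forms in the $A$-variables;
- $g_\zeta,g_{\eta\zeta}$ are linear forms in the $B$-variables;
- $g_{\xi\zeta},g_{\xi\eta\zeta}$ are bilinear forms in the two sets of variables.

The bilinear coefficients of the inputs are zero. An affine gate takes linear combinations of earlier bilinear coefficients. Those of a product $gh$ are linear combinations of earlier ones and of the six products

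$$g_\xi h_\zeta,\quad h_\xi g_\zeta,\quad g_\xi h_{\eta\zeta},\quad h_\xi g_{\eta\zeta},\quad g_{\xi\eta}h_\zeta,\quad h_{\xi\eta}g_\zeta .$$

Since $(g-g_1)^4=0$, an analytic gate is a cubic polynomial in $g-g_1$, and can be replaced by two product gates.

All bilinear coefficients thus lie in the span of at most $12C$ products of a linear form in the $A$-variables and a linear form in the $B$-variables. By (7), the direct sum of $N$ products of $m\times m$ matrices has tensor rank $R\le12C$.

For equal square formats, Schönhage's asymptotic sum inequality [16], [15, Chapter 15] states that if this direct sum has rank $R>N$, then $Nm^\omega\le R$. The condition holds here, because the $Nm^2>N$ outputs are linearly independent. Hence $C\ge Nm^\omega/12$.

The algorithm of Theorem 2.6 is a consistent kernel-trick program for every $\gamma\in(\omega,3]$. This gives the last assertion. ∎

### A.8 Proof of Proposition 3.3

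Use one square of the embedding above, with the given matrices $A,B$. For $(\xi,\eta,\zeta)\in\{0,1\}^3$, let $H$ be the resulting $2w\times2w$ array. Then $\sum_{k,l}|H_{kl}|\le2m^2+4m\le w^2$.

Let $h$ be the largest power of two not exceeding $w^{-4}/32$. Let $u_k$ be $h$ times the $k$th unit vector, and let $v_l$ be $h$ times the $l$th column of $H$. Then $\rho=h^2H$, and both series have total variation at most one.

Sum the eight kernel matrices with signs $(-1)^{3-\xi-\eta-\zeta}$. This removes every monomial that misses one of the three types of tiles. Among terms of degree at most three, what remains is $h^6$ times (7). By (1), the terms of higher degree in any one kernel sum in absolute value to at most

$$\sum_{j\ge4}(h^2w^2)^j\le2h^8w^8 .$$

Suppose the kernels are known to error $\varepsilon\le h^6/128$. Each entry of $AB$ is then $h^{-6}$ times a signed sum of at most 32 known values, up to an error of

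$$64h^2w^8+32\varepsilon h^{-6}\le\tfrac1{16}+\tfrac14 .$$

Rounding to the nearest integer recovers it. Since $h>w^{-4}/64$, the constant $c=2^{-43}$ suffices. ∎

### A.9 Proof of Lemma 3.4

Concatenating paths multiplies their signatures, and reversing a path inverts its signature. So leading terms of equal degree add under concatenation.

The *commutator* of two paths traverses the first, the second, the reverse of the first and the reverse of the second. If their signatures are $X$ and $Y$, then

$$XYX^{-1}Y^{-1}-1=(XY-YX)X^{-1}Y^{-1}.$$

Hence leading terms $L,L'$ of degrees $\kappa,\kappa'$ give the leading term $[L,L']=LL'-L'L$ of degree $\kappa+\kappa'$.

Let $e_1,e_2$ be the unit vectors. Start from the four tensors

$$[e_1,[e_1,[e_1,[e_1,e_2]]]],\qquad [e_2,[e_1,[e_1,[e_1,e_2]]]],$$

and their images under exchanging $e_1$ and $e_2$. They are leading terms of iterated commutators of unit steps. They are nonzero, since the first contains the word $e_1^4e_2$ and the second contains $e_1^3e_2^2$. They are orthogonal, since their degrees in $e_1$ are $4,3,1,2$.

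Suppose $L_1,\dots,L_{\nu_j}$ are nonzero, orthogonal and of equal degree. Then so are the products $L_aL_{a'}$, and hence so are the brackets $[L_a,L_{a'}]$ with $a<a'$. Iterating from $\nu_0=4$ gives

$$\nu_{j+1}=\binom{\nu_j}2\ge\tfrac38\nu_j^2,\qquad\text{so}\qquad \nu_j\ge(3/2)^{2^j}.$$

After $j$ rounds the degree is $5\cdot2^j$, the paths have $O(4^j)$ steps, and all coefficients are integers. The first $j$ with $\nu_j\ge\nu$ satisfies $2^j=O(\log\nu)$. To generate a path, recursively decode its index into a pair $a<a'$. All indices have $O(\log\nu)$ bits. ∎

### A.10 Proof of Theorem 3.5

Add a loop at every vertex of the graph, and let $D\le m$ be odd. We first use one kernel evaluation to test whether there is a walk of exactly $D$ edges from a vertex $s$ to a vertex $t$. Because of the loops, this tests whether $\operatorname{dist}(s,t)\le D$.

*Encoding walks.* For each *layer* $c\in\{0,\dots,D\}$ and each vertex $z$, take a different path $\lambda_{c,z}$ from Lemma 3.4. It has $O(\log^2m)$ steps and a leading term $L_{c,z}$ of degree $\kappa=O(\log m)$. Products of $D+1$ of these terms are orthogonal for distinct index sequences. Their squared norms are positive integers.

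For $1\le c\le D$, let $g_c$ be the concatenation, over all edges $(z,z')$, of the commutators of $\lambda_{c-1,z}$ and $\lambda_{c,z'}$. Its leading term is

$$\sum_{(z,z')\text{ an edge}}[L_{c-1,z},L_{c,z'}].$$

The *balanced commutator* of a list of paths is its only member if the list has length one. Otherwise it is the commutator of the balanced commutators of the two halves of the list. Let $x$ and $y$ be the balanced commutators of

$$(g_1,g_3,\dots,g_D)\qquad\text{and}\qquad(\lambda_{0,s},\,g_2,g_4,\dots,g_{D-1},\,\lambda_{D,t}).$$

Each list has at most $D+1$ members, and each member is traversed at most $2(D+1)$ times. So both paths have at most $\ell=O(D^2m\log^2m)$ points. Their leading terms $X$ and $Y$ have degree $\mu=(D+1)\kappa$.

Expand $X$ and $Y$ into products of the $L_{c,z}$. Every product contains each layer exactly once. In $X$, layers $c-1$ and $c$ are adjacent for all odd $c$. In $Y$, they are adjacent for all even $c\ge2$. A product occurring in both therefore lists the layers in increasing or in decreasing order.

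The coefficient of $L_{0,z_0}\cdots L_{D,z_D}$ in $X$ is one if $(z_{c-1},z_c)$ is an edge for every odd $c$, and zero otherwise. Its coefficient in $Y$ is one if the same holds for every even $c\ge2$ and also $z_0=s$ and $z_D=t$, and zero otherwise. Reversing the product flips all $D$ brackets, which multiplies both coefficients by $(-1)^D$. Consequently

$$\langle X,Y\rangle=2\sum_{s=z_0\to z_1\to\dots\to z_D=t}\ \prod_{c=0}^D\|L_{c,z_c}\|^2 .\tag{8}$$

This is zero if there is no such walk, and at least two otherwise.

*Reading the answer from the kernel.* Let $V=\ell$, which bounds the total variation of both paths. Let $h$ be the largest power of two not exceeding $V^{-\mu-1}/4$. Level $j$ of either signature has norm at most $V^j$. The kernel of the scaled paths is therefore

$$K(hx,hy)=1+h^{2\mu}\big(\langle X,Y\rangle+\theta\big),$$

where

$$|\theta|\le\sum_{j>\mu}h^{2(j-\mu)}V^{2j}\le2h^2V^{2\mu+2}\le\tfrac18 .$$

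Put $b=2\mu\log_2(1/h)+3=O(D^2\log^3m)$. The paths $hx,hy$, started at the origin, form an instance of the evaluation problem. Its solution determines (8) to within $1/4$, which decides whether the walk exists.

The two series need not be stored. A requested coordinate is recomputed by running through the recursive definition of the path and adding up its integer steps. This takes polynomial time and $\log^{O(1)}m$ space. Multiplication by $h$ is a shift. So, for some constant $C\ge1$, the test $\operatorname{dist}(s,t)\le D$ runs in polynomial time and space

$$O\big(m^{1-\delta}(D\log m)^C\big).\tag{9}$$

*From short distances to reachability.* This step is a variant of the sparsification in [20]. Maintain a set $U$ of vertices reachable from $s$, initially $\{s\}$. Call a vertex *covered* if its distance from $U$ is at most $D$. While some covered vertex reaches at least $D$ uncovered vertices within $D$ steps, add that vertex to $U$.

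Each addition covers at least $D$ new vertices, so $|U|\le1+m/D$. All conditions can be checked with polynomially many distance tests and a constant number of counters.

At termination, no vertex has a finite distance of at least $2D$ from $U$. Otherwise, on a shortest path from $U$ to it, the vertex at distance $D$ would be covered and the next $D$ vertices would be uncovered. Hence $t$ is reachable from $s$ exactly when some covered vertex reaches $t$ within $D$ steps.

The total space is (9) plus $O((1+m/D)\log m)$. Taking $D$ of order $m^{\delta/(2C)}$ makes this $O(m^{1-\delta'})$ for every $\delta'<\delta/(2C)$. This proves the planar statement.

*Arbitrary dimension.* Let the graph have $N$ vertices, and work in dimension $d=(D+1)N$. Let $\lambda_{c,z}$ be a single step along the unit vector $e_{c,z}$, so that $\kappa=1$. Let $g_c$ be the concatenation, over vertices $z$, of the commutators of the two steps

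$$e_{c-1,z}\qquad\text{and}\qquad\sum_{z':\,(z,z')\text{ an edge}}e_{c,z'} .$$

This path has $4N$ steps, and its leading term is given by the same formula as before. We can take $\ell=O(D^2N)$ with $\ell\ge d$, and bound the total variation by $V=\ell N$. The rest of the proof applies with $N$ in place of $m$. ∎

## B Limitations

**Implementation.** The results are theoretical, and we report no experiments. The algorithm uses $O(w^2P^2)$ working memory, compared with $O(wP)$ for one sweep. The window length at which it overtakes separate sweeps depends on constants that we have not optimized.

**Preprocessing.** The windows must be pieces of common underlying series. A common static kernel, a common scaling and a time channel added to the whole series preserve this property. A separate normalization or basepoint for each window is not covered.

**Scope of the lower bounds.** Theorem 3.2 concerns programs that accept arbitrary inner products, and Proposition 3.3 uses dimension $2w$. Neither excludes faster methods in small fixed dimension or at coarse accuracy. Theorem 3.5 is a reduction to an open problem and gives no unconditional space bound. It uses a number of output bits that is a small power of $\ell$, so it says nothing about fixed precision.
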